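# DENUMERABLE STATE CONTINUOUS TIME MARKOV DECISION PROCESSES WITH POLYNOMIAL MOMENT GROWTH: A SHARP CONVERSE LYAPUNOV THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract**

Guo and Zhu control unbounded costs by $k$ non-negative functions, each bounding the drift of the one before, and the last having non-positive drift. Such a *tower* makes expected costs grow at most polynomially in time. We ask whether the converse holds. Let the action sets be finite, let $V\ge1$ have drift at most $cV$, and let its expectation at time $t$ be at most $c(1+t)^dV$ under every stationary policy. We prove that a tower of height $k\ge2$ dominates $V^p$ whenever
$$0<p<1-\Big(\frac{d+1}{d+2}\Big)^{k-1}.$$
For each $d\ge0$ we construct an uncontrolled chain with bounded rates in which this fails at the critical exponent for every $k$. Thus $V$ itself may be dominated by no tower. For uncontrolled upward skip-free chains with positive birth rates, $V$ is dominated by a tower of height $\lceil d\rceil+2$, and this height is best possible. For birth and death processes with two actions there may again be no tower.

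## 1. Introduction

The theory of continuous time Markov decision processes (CTMDP) with unbounded rates rests on Lyapunov conditions. Guo and Zhu [5, Assumption 1] require non-negative functions $w_1,\dots,w_k$ such that, under every action, the drift of $w_n$ is at most $w_{n+1}$ and the drift of $w_k$ is at most zero. The cost rate is then bounded by a multiple of $W=w_1+\dots+w_k$. Their Lemma 1 deduces that the expectation of $W$ grows at most like $t^{k-1}$. In this paper we ask whether polynomial growth is all that this assumption expresses and, if not, exactly how much more it demands.

Polynomial conditions on unbounded rewards go back to Lippman [9] and, in continuous time, to Hou [8]. Lemma 1 of [5] follows Wu [14]. Later work mostly uses a single linear drift inequality [4], which allows exponential growth. For finite non-negative matrices, polynomial growth is described by chains of non-negative generalized eigenvectors. This is due to Rothblum [11], and versions for dynamic programming were given by Sladký [12] and Zijm [16]. In that theory the length of the chain exceeds the degree of growth by one. For infinite state spaces, Spieksma [13] and Zhang [15] showed that drift conditions are necessary for non-explosion. Fort and Roberts [3, Remark 8] discuss the converse problem for nested inequalities with negative drift, which concerns return times and differs from ours. We know of no earlier converse to [5, Lemma 1].

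We find that the converse is false, but becomes true after an arbitrarily small loss in the exponent. If $V$ has polynomial growth of degree $d$, in the sense of Assumption G($d$) below, and $0<p<1$, then $V^p$ is dominated by a tower of height
$$2+\left\lfloor\frac{\log(1/(1-p))}{\log((d+2)/(d+1))}\right\rfloor .\tag{1.1}$$
No smaller height $k\ge2$ works in general, even without control and with bounded rates. Towers made of powers of one function, as in Hou's condition, also exist, but their height may have to be of order $1/(1-p)$. So the freedom allowed in [5] saves an exponential amount. Our Lyapunov functions are sums of hitting time transforms, an idea found in Mertens, Samuel-Cahn and Zamir [10]. The exponent comes from using a different time scale at each level of the tower.

Section 2 fixes the model and the growth assumption. Section 3 constructs towers, first in general and then for skip-free chains. Section 4 shows that the general construction is sharp. Section 5 gives a pure birth example and a controlled birth and death example.

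## 2. Model, notation and definitions

The state space $S$ is denumerable and each action set $A(i)$ is finite and non-empty. The rates satisfy $q(j\mid i,a)\ge0$ for $j\ne i$, and
$$q_i(a):=-q(i\mid i,a)=\sum_{j\ne i}q(j\mid i,a)<\infty .$$
Let $F$ be the set of deterministic stationary policies. For $f\in F$, let $P(t,f)$ be the minimal transition matrix and $X_t$ the corresponding process. Functions of $X_t$ are taken to be zero after explosion. The model is *uncontrolled* if every $A(i)$ is a singleton, and we then write $Q$ and $P(t)$.

For a finite function $w\ge0$ put
$$\mathcal Lw(i):=\max_{a\in A(i)}\sum_{j\in S}q(j\mid i,a)w(j).$$
We use the following standard fact [1, Chapter 2]. If $\alpha\ge0$ and $\mathcal Lw\le\alpha w$, then
$$P(t,f)w\le e^{\alpha t}w,\qquad f\in F,\ t\ge0,\tag{2.1}$$
so that $e^{-\alpha t}w(X_t)$ is a supermartingale.

DEFINITION. A *$k$-tower*, or tower of height $k$, is a list of finite non-negative functions $w_1,\dots,w_k$ with $\mathcal Lw_n\le w_{n+1}$ for $1\le n\le k$, where $w_{k+1}:=0$. It *dominates* a function $r$ if $|r|\le MW$ for some constant $M$, where $W:=w_1+\dots+w_k$.

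ASSUMPTION G($d$). *Here $d\ge0$ is real. The function $V\ge1$ satisfies, for some constant $c$,*

(i) $\mathcal LV\le cV$;

(ii) $P(t,f)V\le c(1+t)^dV$ *for all $f\in F$ and $t\ge0$.*

Throughout we write
$$D:=d+1,\qquad m:=\lceil D\rceil,\qquad \theta:=\frac{D}{D+1},\qquad p_k:=1-\theta^{k-1}.$$
The letter $C$ denotes constants that do not depend on the state.

REMARKS. 1. Assumption 1 of [5] says that $(w_n)$ is a tower. Clearly $\mathcal LW\le W$. By [5, Lemma 1], $W$ satisfies G($k-1$) if $W\ge1$.

2. Replacing $w_n$ by $M(w_n+\dots+w_k)$ gives another tower. So if a $k$-tower dominates $r$, we may assume that $w_1\ge|r|$ and $w_1\ge\dots\ge w_k$.

3. Consider the single inequality
$$w\ge1,\qquad \mathcal Lw\le Cw^{1-1/s}.\tag{2.2}$$
With bounded rates, Hou's condition yields an inequality of this form [5, proof of Proposition 1]. For $0<\gamma\le1$, concavity of $x^\gamma$ gives $\mathcal Lw^\gamma\le Cw^{\gamma-1/s}$. Hence, if $s$ is a positive integer, the functions $C^{n-1}w^{1-(n-1)/s}$ form a tower of height $s+1$.

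## 3. Existence of towers

For $L\ge1$ and $0<\alpha\le1$, let $\tau$ be the hitting time of $H=\{V\ge L\}$, and put
$$u_{L,\alpha}(i):=\sup_{f\in F}E_i^fe^{-\alpha\tau}.$$
This function equals $1$ on $H$, is at most $1$ everywhere, and is non-increasing in $\alpha$.

LEMMA 1. *If $V$ satisfies G($d$), then*

(i) $u_{L,\alpha}\le C\alpha^{-D}V/L$, *where $C$ depends only on $c$ and $d$;*

(ii) $\mathcal Lu_{L,\alpha}\le\alpha u_{L,\alpha}$.

PROOF. (i) Apply the Markov property at the integer time $n$, and then the maximal inequality for the supermartingale $e^{-ct}V(X_t)$. This gives
$$L\,P_i^f(n\le\tau<n+1)\le e^cE_i^fV(X_n)\le ce^c(1+n)^dV(i).$$
Multiply by $e^{-\alpha n}$ and use $\sum_{n\ge0}e^{-\alpha n}(1+n)^d\le C\alpha^{-D}$.

(ii) Write $u=u_{L,\alpha}$. On $H$ the function $u$ takes its maximum, so $\mathcal Lu\le0$ there. For a finite set $B\subset S\setminus H$, let $\tau_B$ be the first time spent outside $B$, and put
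$$u^B(i):=\sup_fE_i^f[e^{-\alpha\tau_B};\,X_{\tau_B}\in H].$$
This is the value of a discounted problem with finitely many states and actions. Its optimality equation gives
$$\sum_{j\ne i}q(j\mid i,a)u^B(j)\le(\alpha+q_i(a))u^B(i),\qquad i\in B,\ a\in A(i).$$
A path that reaches $H$ visits only finitely many states before doing so. Hence $u^B\uparrow u$ as $B\uparrow S\setminus H$, and monotone convergence proves (ii). ∎

THEOREM 1. *Let $V$ satisfy G($d$).*

(i) *If $k\ge2$ and $0<p<p_k$, there is a $k$-tower with $V^p\le w_1$ and $W\le CV$.*

(ii) *If $s>1$ and $0<p<s/(s+D)$, there is a function $w$ satisfying (2.2) and $V^p\le w\le CV$.*

PROOF. (i) Since $1-p>\theta^{k-1}$, we can choose $\lambda\in(1,1+1/D)$ with $(1-p)\lambda^{k-1}>1$. Put
$$\gamma_n:=1-(1-p)\lambda^{n-1},\qquad \beta_n:=(\lambda-1)(1-\gamma_n).$$
The numbers $\beta_n$ are positive and increasing, and
$$\gamma_1=p,\qquad\gamma_{n+1}=\gamma_n-\beta_n,\qquad\gamma_n+D\beta_n<1,\qquad\gamma_k<0.$$
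Define
$$w_n:=\sum_{j\ge0}2^{j\gamma_n}u_{2^j,\,2^{-j\beta_n}}\quad(1\le n<k),\qquad w_k:=\sum_{j\ge0}2^{j\gamma_k}.$$
The function $w_k$ is a finite constant. For $n<k$, Lemma 1 (i) gives
$$w_n\le CV\sum_{j\ge0}2^{j(\gamma_n+D\beta_n-1)}\le C'V .$$
By Lemma 1 (ii) and Tonelli's theorem,
$$\mathcal Lw_n\le\sum_{j\ge0}2^{j\gamma_{n+1}}u_{2^j,\,2^{-j\beta_n}}\le w_{n+1}.$$
The last step uses $\beta_{n+1}>\beta_n$ when $n<k-1$, and $u\le1$ when $n=k-1$. Finally, $w_1\ge2^{jp}$ on $\{2^j\le V<2^{j+1}\}$. Multiplying the tower by $2^p$ proves (i).

(ii) Put $u_j:=u_{2^j,\,2^{-jp/s}}$ and $w:=\sum_{j\ge0}2^{jp}u_j$. Since $u_0=1$ and $p+Dp/s<1$, we get as before $1\le w\le CV$ and $V^p\le2^pw$. Splitting the next sum according to whether $2^{jp}\le w(i)$, we obtain
$$\mathcal Lw(i)\le\sum_{j\ge0}2^{jp(1-1/s)}u_j(i)\le\sum_{j:\,2^{jp}\le w(i)}2^{jp(1-1/s)}+w(i)^{1-1/s}\le Cw(i)^{1-1/s}.$$
So $2^pw$ has the required properties. ∎

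COROLLARY 1. *For a function $r\ge1$ the following are equivalent, where $\varepsilon$ may differ from one statement to another:*

(i) *for some $\varepsilon>0$, a tower dominates $r^{1+\varepsilon}$;*

(ii) *for some $\varepsilon>0$ and $d\ge0$, we have $r^{1+\varepsilon}\le V$ with $V$ satisfying G($d$);*

(iii) *for some $\varepsilon>0$ and some integer $s\ge1$, we have $r^{1+\varepsilon}\le w$ with $w$ satisfying (2.2).*

PROOF. Remark 1 shows that (i) implies (ii), and Remark 3 that (iii) implies (i). Given (ii), choose $p<1$ with $p(1+\varepsilon)>1$ and apply Theorem 1 (ii) with $s$ large. ∎

REMARK 4. Suppose that $V$ satisfies G($d$) and that $|r(i,a)|\le MV(i)^p$ with $p<1$. Suppose also that the integrability condition in [5, Assumption 2] holds with $V$ in place of $W$, which is automatic for bounded rates. Since $W\le CV$ in Theorem 1 (i), the whole of [5, Assumption A] then holds.

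For skip-free chains no loss of exponent is needed. We use the following result of Holtz [7, Theorem 4]. *If $\mathbf M$ is an M-matrix of order $i$ and $E_n$ is the sum of its principal minors of order $n$, then $c_n=E_n/\binom in$ satisfies $c_n^2\ge c_{n-1}c_{n+1}$ for $0<n<i$.* The determinant formula below is known [2], and the last step of the proof is in the spirit of Gurvits' coefficient bounds [6].

THEOREM 2. *Let the model be uncontrolled, with $S=\{0,1,\dots\}$, $q(i+1\mid i)>0$ and $q(j\mid i)=0$ for $j>i+1$. If $V$ satisfies G($d$), then a tower of height $m+1=\lceil d\rceil+2$ dominates $V$.*

PROOF. The equations $\psi_\alpha(0)=1$ and $Q\psi_\alpha=\alpha\psi_\alpha$ determine $\psi_\alpha$ recursively, and $\psi_\alpha(i)=\sum_ne_n(i)\alpha^n$ is a polynomial in $\alpha$. Comparing coefficients gives $e_0=1$ and $Qe_n=e_{n-1}$.

For $i\ge1$, let $\mathbf M$ be the restriction of $-Q$ to $\{0,\dots,i-1\}$. It is a non-singular M-matrix. Cramer's rule, applied to the equations at these states, gives
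$$\psi_\alpha(i)=\frac{\det(\alpha I+\mathbf M)}{q(1\mid0)\cdots q(i\mid i-1)} .$$
Thus $e_n(i)>0$ for $0\le n\le i$, and $e_n(i)=0$ for $n>i$. In particular $(e_m,\dots,e_0)$ is a tower. By Holtz's theorem, $e_n(i)/\binom in$ is log-concave in $n$. So is $i!/(i-n)!$, and hence so is their product $a_n:=n!\,e_n(i)$.

Let $\tau_i$ be the hitting time of $i$. Dynkin's formula on $\{0,\dots,i\}$ gives $E_0e^{-\alpha\tau_i}=1/\psi_\alpha(i)$. Lemma 1 (i) with $L=V(i)$ therefore yields
$$V(i)\le CV(0)\,\alpha^{-m}\psi_\alpha(i),\qquad0<\alpha\le1.\tag{3.1}$$

If $i<m$, take $\alpha=1$, for which $\psi_1(i)=\sum_{n<m}e_n(i)$. If $i\ge m$, put $\rho:=a_m/a_{m-1}$. Log-concavity gives $a_n\le a_m\rho^{n-m}$ for all $n$. When $\rho\ge1$, take $\alpha=1/\rho$ to get
$$\alpha^{-m}\psi_\alpha(i)\le a_m\sum_{n\ge0}\frac1{n!}\le3a_m .$$
When $\rho<1$, take $\alpha=1$ to get $\psi_1(i)\le\sum_{n<m}e_n(i)+3a_m$. In every case (3.1) gives $V\le C'(e_0+\dots+e_m)$. ∎

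## 4. The critical exponent

In this section all models are uncontrolled and $d\ge0$ is fixed. A *network* is a finite-state chain with an absorbing state $\partial$ and total jump rates at most $1$, together with a function $v\ge0$ such that $v(\partial)=0$ and
$$Qv\le2(1+v),\qquad P(t)v\le8m(1+t)^d(1+v).\tag{4.1}$$
We build networks on which every tower is large, and then join them together.

Given $N\ge1$, $L\ge1$ and $1\le T_1\le\dots\le T_N$, a *line* is the chain that moves along
$$(N,m)\to\dots\to(N,1)\to(N-1,m)\to\dots\to(1,1)\to b\to\partial .$$
The states $(n,1),\dots,(n,m)$ form *block $n$*, and each is left at rate $1/T_n$. The state $b$ is left at rate $1$. Put
$$v(b):=L,\qquad v(n,l):=2^nL\,T_n^{-\min(l,D)}.$$
The entrance of block $n$ is $x_n:=(n,m)$, so that $v(x_n)=2^nL/T_n^D$.

LEMMA 2. *On a line, $Qv\le v$ and $P(t)v\le2m(1+t)^dv$. In particular, a line is a network.*

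PROOF. For $l\ge2$ we have $v(n,l-1)/T_n\le v(n,l)$. The successor of $(n,1)$ has $v\le2^{n-1}L\le T_nv(n,1)$. This proves the first inequality. The second is trivial at $b$ and $\partial$.

Start at $(n,l)$, and for $l'\le l$ put $\eta:=\min(l,D)-\min(l',D)$. Then $0\le\eta\le\min(l-l',d)$. The probability of being at $(n,l')$ at time $t$ is a Poisson probability, and is at most $\min\{1,(t/T_n)^{l-l'}\}\le(t/T_n)^\eta$. Hence
$$P(X_t=(n,l'))\,v(n,l')\le t^\eta v(n,l)\le(1+t)^dv(n,l).\tag{4.2}$$
So block $n$ contributes at most $m(1+t)^dv(n,l)$ to $P(t)v(n,l)$.

By (4.2) with $l'=1$, the exit time from block $n$ has density at most $(1+t)^dv(n,l)/(2^nL)$ on $[0,t]$. The expected integral of $v(X)$ after that exit is at most
$$L+m\sum_{n'<n}2^{n'}L\le m2^nL .$$
So the later states also contribute at most $m(1+t)^dv(n,l)$. ∎

LEMMA 3. *Let $k\ge2$, $N=k-1$ and $K\ge1$. There is an integer $J\ge1$ with the following property. For every $R$ there is a line with $N$ blocks and $\min_nv(x_n)\ge R$, on which every $k$-tower with $w_1(b)\ge L^{p_k}$ satisfies*
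$$K\le\sum_{n<N}\frac{w_n(x_n)}{v(x_n)}+J\,\frac{w_N(x_N)}{v(x_N)}+w_k(x_N).\tag{4.3}$$

PROOF. Let $M_n$ be the maximum of $w_n$ over the states from $x_{n-1}$ to $b$, where $x_0:=b$. There are $mn$ steps from $x_n$ to $b$. Since $Qw_n\le w_{n+1}$, each of them increases $w_n$ by at most $T_nM_{n+1}$. Also $w_k$ does not increase along the line. Thus
$$M_n\le w_n(x_n)+mnT_nM_{n+1}\quad(1\le n\le N),\qquad M_k=w_k(x_N).\tag{4.4}$$

Put $\ell_1:=L^{p_k}$, and define recursively
$$T_n:=\Big(\frac{2^nKL}{\ell_n}\Big)^{1/D}\ \ (n<N),\qquad T_N:=\frac{\ell_N}{mNK},\qquad\ell_{n+1}:=\frac{\ell_n}{mnT_n}.$$
Then $v(x_n)=\ell_n/K$ for $n<N$, and $\ell_k=K$.

Let $\gamma_n:=1-\theta^{k-n}$ and $\beta_n:=\theta^{k-n}/D$. We have
$$\gamma_1=p_k,\qquad\gamma_n-\beta_n=\gamma_{n+1},\qquad1-D\beta_n=\gamma_n,\qquad\gamma_N=\beta_N.$$
By induction, for $n\le N$, both $\ell_n$ and $v(x_n)$ are multiples of $L^{\gamma_n}$, and $T_n$ is a multiple of $L^{\beta_n}$. The factors are positive and do not depend on $L$. In particular $J:=\lceil Kv(x_N)/\ell_N\rceil$ does not depend on $L$. Since $0<\beta_1<\dots<\beta_N$ and $\gamma_n>0$ for $n\le N$, all large $L$ give $1\le T_1\le\dots\le T_N$ and $v(x_n)\ge R$.

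Divide (4.4) by $\ell_n$ and sum over $n$. This gives
$$1\le\frac{M_1}{\ell_1}\le\sum_{n\le N}\frac{w_n(x_n)}{\ell_n}+\frac{w_k(x_N)}K .$$
Multiplying by $K$ gives (4.3). ∎

The factor $J$ in (4.3) appears because we work exactly at the critical exponent. We remove it by using $J$ lines that are active on widely separated time scales.

LEMMA 4. *For every $k\ge2$ and $K\ge1$ there are a network and a measure $\nu$ on it, with $\nu(1+v)\le2k$, such that every $k$-tower with $w_1\ge v^{p_k}$ satisfies $\nu(W)\ge K$.*

PROOF. Take $N$ and $J$ from Lemma 3. We use lines $\Gamma^1,\dots,\Gamma^J$ with a common state $\partial$, and further states $y_1,\dots,y_J$. Write $x_n^j$ for the entrances in $\Gamma^j$, and $x^j:=x_N^j$.

The state $y_j$ has mean holding time $\mu_j$, and $v(y_j):=h_j:=J\mu_j$. From $y_j$ the chain jumps

- to $y_{j+1}$ with probability $h_j/h_{j+1}$, if $j<J$;
- to $x^j$ with probability $h_j/v(x^j)$;
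- to $\partial$ otherwise.

We choose the parameters in the order $\mu_1=1,\Gamma^1,\mu_2,\Gamma^2,\dots$. Given $\mu_j$, let $\Gamma^j$ be a line from Lemma 3 with $R=2h_j$. For $i\le j$, let $\zeta_{ij}$ be a sum of independent exponential variables with means $\mu_i,\dots,\mu_j$. Put
$$\phi_j(t):=\frac{P(t)v(x^j)}{v(x^j)},\qquad g_{ij}(t):=E[\phi_j(t-\zeta_{ij});\,\zeta_{ij}\le t].$$
By Lemma 2,
$$g_{ij}(t)\le2m(1+t)^d\min(1,t/\mu_j).\tag{4.5}$$
Since $\phi_j$ is bounded and tends to zero, $g_{ij}(t)\to0$ as $t\to\infty$. So for $j<J$ we can choose $\mu_{j+1}\ge2\mu_j$ such that $g_{ij}(t)\le2^{-j}$ for all $i\le j$ and $t\ge\mu_{j+1}$. Put $\mu_{J+1}:=\infty$. The first two jump probabilities above are each at most $1/2$, so the chain is well defined.

We now verify (4.1) at $y_i$. Clearly $Qv(y_i)\le2h_i$. From $y_i$, the chain reaches $y_j$ with probability $h_i/h_j$ and enters $\Gamma^j$ with probability $h_i/v(x^j)$. Destinations are independent of holding times, so
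$$\frac{P(t)v(y_i)}{h_i}\le1+\sum_{j\ge i}g_{ij}(t).$$
The terms with $\mu_{j+1}\le t$ add up to at most $1$. At most one $j$ has $\mu_j\le t<\mu_{j+1}$. By (4.5), the terms with $\mu_j>t$ add up to at most $4m(1+t)^d$. The right-hand side is therefore at most $2+6m(1+t)^d\le8m(1+t)^d$.

Next, for each $z\in\{x^1,\dots,x^J,y_1,\dots,y_J\}$, add a state $\hat z$ with $v(\hat z)=0$, whose only transition is to $z$ at rate $\varepsilon$. Choose $\varepsilon\in(0,1]$ so small that, for all these $z$,
$$\varepsilon v(z)\le1,\qquad\varepsilon\int_0^\infty P(t)v(z)\,dt\le1 .$$
Then $Qv(\hat z)\le1$ and $P(t)v(\hat z)\le1$, so we have a network. Every $k$-tower satisfies $w_k(z)\le w_k(\hat z)$.

Let $\nu$ give mass $1/(Jv(x_n^j))$ to each $x_n^j$ with $n<N$, mass $1/h_1$ to $y_1$, and mass $1/J$ to each $\hat z$. Then $\nu(1+v)\le2(N-1)+2+2=2k$.

Multiplying the inequality $Qw_N(y_j)\le w_k(y_j)$ by $\mu_j/h_j=1/J$ gives
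$$\frac{w_N(y_{j+1})}{h_{j+1}}+\frac{w_N(x^j)}{v(x^j)}\le\frac{w_N(y_j)}{h_j}+\frac{w_k(y_j)}J,$$
with the first term absent when $j=J$. Summing over $j$, we get
$$\sum_j\frac{w_N(x^j)}{v(x^j)}\le\frac{w_N(y_1)}{h_1}+\frac1J\sum_jw_k(\hat y_j).$$
Now average (4.3) over the $J$ lines. Inserting the last inequality and $w_k(x^j)\le w_k(\hat x^j)$ gives $K\le\nu(W)$. ∎

THEOREM 3. *Let $d\ge0$. In each part below there are an uncontrolled chain, with total jump rates at most $1$ and finitely many transitions from each state, and a function $V$ satisfying G($d$), having the stated property.*

(i) *For every $k\ge2$, no $k$-tower dominates $V^{p_k}$. In particular, no tower dominates $V$.*

(ii) *For a given $s\ge1$ and every $p>s/(s+D)$, no function $w\ge V^p$ satisfies (2.2), whatever the constant $C$.*

PROOF. Suppose that we are given networks indexed by $l=0,1,\dots$, carrying measures $\nu_l$ with $\nu_l(1+v)\le1$. Identify their states $\partial$, and add states $o_0,o_1,\dots$ with $v(o_l)=0$. From $o_l$ the chain jumps to $o_{l+1}$ at rate $1/2$, and to each state $z$ of the $l$th network at rate $\nu_l(z)/2$. A further jump to $\partial$ makes the total rate $1$.

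We have $Qv(o_l)\le1/2$. Conditioning on the time and place at which the chain leaves $\{o_0,o_1,\dots\}$, and using (4.1), we get $P(t)v(o_l)\le8m(1+t)^d$. So $V:=1+v$ satisfies G($d$). Moreover, if $w\ge0$ and $Qw\le Cw$, then $w(o_{l+1})+\nu_l(w)\le(2C+2)w(o_l)$. Hence
$$\nu_l(w)\le(2C+2)^{l+1}w(o_0).\tag{4.6}$$

(i) Let $(k_l)$ be a sequence of integers $k_l\ge2$ in which every such integer occurs infinitely often. Take the $l$th network from Lemma 4 with $k=k_l$ and $K=2k_l5^l$, and put $\nu_l:=\nu/(2k_l)$.

Suppose that a $k$-tower dominates $V^{p_k}$. By Remark 2 we may assume $w_1\ge V^{p_k}$. Its restriction to each network is a tower, and $QW\le W$. Lemma 4 and (4.6) give
$$5^l\le\nu_l(W)\le4^{l+1}W(o_0)$$
whenever $k_l=k$. This is false for large $l$. The last assertion follows because $V\ge V^{p_k}$, and a $1$-tower becomes a $2$-tower on putting $w_2=0$.

(ii) Let the $l$th network be a line with one block, $T_1=T:=2^{l^2}$ and $L=T^{s+D}$. Then $v(x_1)=2T^s$. Let $\nu_l$ give mass $1/(3T^s)$ to $x_1$.

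Suppose that $w\ge V^p$ satisfies (2.2), so that also $Qw\le Cw$. By concavity, each step from $x_1$ to $b$ increases $w^{1/s}$ by at most $CT$. With (4.6), this gives
$$T^{(s+D)p/s}\le w(b)^{1/s}\le T\Big[\big(3(2C+2)^{l+1}w(o_0)\big)^{1/s}+Cm\Big].$$
Since $(s+D)p/s>1$ and $T=2^{l^2}$, this is false for large $l$. ∎

REMARKS. 5. For the chain in Theorem 3 (i), a $k$-tower with $k\ge2$ dominates $V^p$, $p>0$, if and only if $p<p_k$. This proves the statement about (1.1). By Theorem 3 (ii), a tower of height $s+1$ obtained as in Remark 3 may need $s\ge Dp/(1-p)$.

6. The case $d=0$ shows that even bounded moments do not imply the existence of a tower dominating $V$.

7. The chains in Theorem 3 are reducible. We do not determine the critical exponent under additional recurrence assumptions, nor the endpoint $p=s/(s+D)$ in Theorem 1 (ii).

## 5. Examples

The first example shows that the height in Theorem 2 cannot be lowered. The second shows that Theorem 2 does not extend to controlled processes.

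EXAMPLE 1. Consider the pure birth chain that passes through $y_1,\Gamma^1,y_2,\Gamma^2,\dots$ in this order. Here $v(y_j)=0$, and $y_j$ has mean holding time $\mu_j$. Each $\Gamma^j$ is a line with one block, time parameter $T^{(j)}$ and $L=(T^{(j)})^D$. Its state $b$ leads to $y_{j+1}$ instead of $\partial$, and its entrance $x^j$ has $v(x^j)=2$.

Put $\mu_1=1$. Let $B_j$ be the product of the numbers $1+(\text{mean holding time})$ over all states before $x^j$, and choose $T^{(j)}\ge e^{B_j}$. For a state $z$ before $x^j$, Lemma 2 gives
$$g_{zj}(t):=E_z[v(X_t);X_t\in\Gamma^j]\le4m(1+t)^d\min(1,t/\mu_j),$$
and $g_{zj}(t)\to0$ as $t\to\infty$. Choose $\mu_{j+1}\ge2\mu_j$ so that $g_{zj}(t)\le2^{-j}$ for all these $z$ and all $t\ge\mu_{j+1}$. The model has the following properties.

(1) *The function $V=1+v$ satisfies G($d$).* Indeed $Qv\le2+v$. Splitting the sum over $j$ as in Lemma 4 gives
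$$P(t)v\le2m(1+t)^dv+1+12m(1+t)^d .$$

(2) *A tower dominating $V$ has height $k\ge\lceil d\rceil+2$.* Assume $w_1\ge V$, and write $T=T^{(j)}$. From $QW\le W$ we get $W(x^j)\le B_jW(y_1)\le W(y_1)\log T$. The maximum $M_n$ of $w_n$ on $\Gamma^j$ satisfies $M_n\le w_n(x^j)+mTM_{n+1}$, where $M_{k+1}=0$. Hence
$$T^D\le M_1\le(mT)^{k-1}W(y_1)\log T .$$
Letting $j\to\infty$ gives $k-1\ge D$.

EXAMPLE 2. We define a controlled birth and death process on $\{0,1,\dots\}$, together with an increasing function $V$ with $V(0)=1$. Put $i_1=0$ and $i_{n+1}=i_n+n+1$. *Stage $n$* consists of the states $i_n,\dots,i_n+n$.

Given $V(i_n)$, define the parameters of stage $n$ by
$$\kappa=\kappa_n:=8^{n+1}V(i_n),\qquad\sigma_n:=\kappa^2,\qquad\sigma_{l-1}:=\sigma_l^3\quad(1\le l\le n).$$
Note that $\sigma_l\sigma_{l+1}\cdots\sigma_n\le\sigma_l^{3/2}$. Writing $R(i):=V(i+1)/V(i)$, we put $R(i_n):=\sigma_0/\kappa$ and $R(i_n+l):=\sigma_l$ for $1\le l\le n$.

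At $i_n$ there is one action, with birth rate $1/\sigma_0$ and no deaths. At $i_n+l$, for $1\le l\le n$, there are two actions:

- action 0 has birth rate $1/\sigma_{l-1}$ and no deaths;
- action 1 has birth rate $1$ and death rate $2\sigma_l$.

This model has the following properties.

(1) *The function $V$ satisfies G(2).* Let $\psi>0$ have ratios $\rho(i)=\psi(i+1)/\psi(i)\ge1$, and let $T\ge1$. Direct substitution shows that $\mathcal L\psi(i)\le\psi(i)/T$ in each of these cases:

- $\rho(i)=1$;
- $i=i_n$ and $\rho(i)\le\sigma_0/T$;
- $i=i_n+l$ with $l\ge1$, $\rho(i)=\sigma_l$, $\rho(i-1)\ge2$ and $\sigma_l^2\ge T$.

Taking $T=1$ and $\psi=V$ gives $\mathcal LV\le V$.

For general $T$, put $\rho=R$ on all stages with $\kappa\ge T$. If other stages exist, let $n$ be the last of them, and put $\rho=1$ on the earlier ones. On stage $n$, put $\rho=1$ if $\sigma_0<2T$. Otherwise put $\rho(i_n)=\sigma_0/T$, and for $l\ge1$ put $\rho(i_n+l)=\sigma_l$ if $\sigma_l^2\ge T$ and $\rho(i_n+l)=1$ if not.

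Then $1\le\rho\le R$, and one of the three cases holds at every state. Let $\Lambda:=\prod_iR(i)/\rho(i)$. If all stages have $\kappa\ge T$, then $\Lambda=1$. Otherwise, since $V(i_n)\le\kappa$,
$$\Lambda\le\max\Big\{\frac{V(i_n)}{\kappa}(2T)^{3/2},\ \frac{V(i_n)}\kappa\,T\cdot T^{3/4}\Big\}\le3T^2 .$$
With $\psi(0):=\Lambda$ we have $V\le\psi\le3T^2V$. Now (2.1) with $T=1+t$ gives $P(t,f)V\le3e(1+t)^2V$.

(2) *No tower dominates $V$.* Suppose that $w_1\ge V$ and $w_1\ge\dots\ge w_k$. Fix a stage $n\ge k-1$. Put $z_h:=w_{k-h}$, $z_{-1}:=0$ and $\Pi_h:=\sigma_0\cdots\sigma_{h-1}$, with $\Pi_0=1$. We claim that
$$z_h(i_n+l)\le4^l\,w_1(i_n)\,\Pi_{\min(h,l)},\qquad0\le h<k,\quad0\le l\le n+1.\tag{5.1}$$
This is clear for $l=0$. For $l=1$ it follows from $z_h(i_n+1)\le z_h(i_n)+\sigma_0z_{h-1}(i_n)$.

Assume (5.1) for some $1\le l\le n$, and write $i=i_n+l$. If $h\le l$, action 0 gives
$$z_h(i+1)\le z_h(i)+\sigma_{l-1}z_{h-1}(i)\le2\cdot4^lw_1(i_n)\Pi_h,$$
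because $\sigma_{l-1}\le\sigma_{h-1}$ when $h\ge1$. If $h>l$, action 1 gives
$$z_h(i+1)\le(1+2\sigma_l)z_h(i)+z_{h-1}(i)\le4^{l+1}w_1(i_n)\Pi_{l+1}.$$
This proves (5.1).

In particular $w_1(i_{n+1})\le4^{n+1}w_1(i_n)\Pi_n$, whereas $V(i_{n+1})=\kappa V(i_n)\Pi_n$. Since $\kappa\ge8^{n+1}$, it follows that $w_1(i_n)/V(i_n)\to0$. This contradicts $w_1\ge V$.

By (1) and Theorem 2, each stationary policy of this process, taken alone, has a $4$-tower dominating $V$. By (2), no tower of any height dominating $V$ serves all the policies at once.

## References

[1] W. J. Anderson, *Continuous-time Markov chains* (Springer, New York, 1991).

[2] J. A. Fill, "On hitting times and fastest strong stationary times for skip-free and more general chains", *J. Theoret. Probab.* **22** (2009) 587–600.

[3] G. Fort and G. O. Roberts, "Subgeometric ergodicity of strong Markov processes", *Ann. Appl. Probab.* **15** (2005) 1565–1589.

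[4] X. P. Guo and O. Hernández-Lerma, *Continuous-time Markov decision processes: theory and applications* (Springer, Berlin, 2009).

[5] X. P. Guo and W. P. Zhu, "Denumerable state continuous time Markov decision processes with unbounded cost and transition rates under average criterion", *ANZIAM J.* **43** (2002) 541–557.

[6] L. Gurvits, "Van der Waerden/Schrijver–Valiant like conjectures and stable (aka hyperbolic) homogeneous polynomials: one theorem for all", *Electron. J. Combin.* **15** (2008) R66.

[7] O. Holtz, "M-matrices satisfy Newton's inequalities", *Proc. Amer. Math. Soc.* **133** (2005) 711–717.

[8] B. Hou, "Continuous-time Markov decision processes programming with polynomial reward", Ph.D. Thesis, Institute of Applied Mathematics, Academia Sinica, Beijing, 1986.

[9] S. A. Lippman, "On dynamic programming with unbounded rewards", *Management Sci.* **21** (1975) 1225–1233.

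[10] J.-F. Mertens, E. Samuel-Cahn and S. Zamir, "Necessary and sufficient conditions for recurrence and transience of Markov chains, in terms of inequalities", *J. Appl. Prob.* **15** (1978) 848–851.

[11] U. G. Rothblum, "Algebraic eigenspaces of nonnegative matrices", *Linear Algebra Appl.* **12** (1975) 281–292.

[12] K. Sladký, "Bounds on discrete dynamic programming recursions II: polynomial bounds on problems with block-triangular structure", *Kybernetika* **17** (1981) 310–328.

[13] F. M. Spieksma, "Countable state Markov processes: non-explosiveness and moment function", *Probab. Engrg. Inform. Sci.* **29** (2015) 623–637.

[14] C. B. Wu, "Continuous time Markov decision processes with unbounded reward and non-uniformly bounded transition rate under discounted criterion", *Acta Math. Appl. Sinica* **20** (1997) 196–208.

[15] Y. Zhang, "On the nonexplosion and explosion for nonhomogeneous Markov pure jump processes", *J. Theoret. Probab.* **31** (2018) 1322–1355.

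[16] W. H. M. Zijm, *Nonnegative matrices in dynamic programming* (Mathematisch Centrum, Amsterdam, 1983).
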